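\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short analysis of inexact progressive hedging for stochastic variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Buscaglia, Lotito and Parente that identifies their Inexact Progressive Hedging Algorithm with a hybrid inexact proximal point method. When both methods are written in terms of the two residuals in the tolerance condition, the theorem reduces to one substitution. Global and linear convergence then follow from a single inequality, for all admissible parameters and without citing any convergence theorem.
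\end{abstract}

\section{Introduction}

Variational inequalities describe optimality and equilibrium by an inclusion $0\in F(x)+N_C(x)$, where $N_C$ is the normal cone to a closed convex set $C$. For decisions taken in stages under uncertainty, Rockafellar and Wets \cite{RW17} formulated a \textit{stochastic variational inequality} (SVI), in which one such inclusion per scenario is coupled to the others through a subspace. The \textit{progressive hedging algorithm} (PHA) of \cite{RW91} was adapted to this problem in \cite{RS19}. There it is interpreted as the \textit{proximal point method} (PPM) \cite{R76} for a rescaling of Spingarn's partial inverse \cite{S83}.

In practice, proximal subproblems are solved only approximately. The \textit{hybrid inexact proximal point method} (HIPPM) of Solodov and Svaiter \cite{SS01} accepts a fixed relative error and corrects it by a projection. Buscaglia, Lotito and Parente \cite{BLP23} built an inexact PHA (IPHA) on this idea. Their main result \cite[Theorem 3]{BLP23} says that the IPHA is the HIPPM for the rescaled partial inverse. Its proof carries the error vector through the rescaling and the partial inverse, constructs the hedging variables from the resulting inclusion, and then recomputes the tolerance, the step length and the updates. Convergence and the linear rate \cite[Corollaries 4--6]{BLP23} are imported from \cite{SS01} and from the variable metric theory of \cite{PLS08}. The recent generalization \cite[Theorem 1 and Corollary 2]{BLP26} follows the same plan. Other inexact versions of the PHA are studied in \cite{CHZ24,ZYS26}.

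Relative errors for partial inverses were considered earlier in \cite{BSS06,LA16}. The argument closest to ours is that of Costa Lima and Marques Alves \cite[Proposition 3.5]{LA16}, who pass from one algorithm to another by Spingarn's exchange of components, as we do. They treat an unscaled method with a stricter tolerance and a unit step, and they rely on the hybrid proximal extragradient theory for its analysis. Their result does not cover the IPHA, under whose tolerance a unit step can diverge \cite[Remark 2.13]{LA16}.

Our purpose is to prove the theorem and the three corollaries of \cite{BLP23} directly from the definitions. The simplification is to take as unknowns the two residuals $u,d$ in the tolerance condition, and to keep them together throughout. This removes three pieces of work.
\begin{itemize}
\item The error vector never enters the inclusion. The tolerances, stopping tests and updates of the two methods become identical formulas, so only the inclusions have to be compared.
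\item Progress is measured by $\|u\|^2+\|d\|^2$. The two-sided comparison of $\|u\|$ with $\|d\|$ in \cite[Lemma 2]{SS01} is therefore not needed.
\item The same quantity controls the distance to the limit, so the inequality that proves convergence also proves the rate. No resolvents, enlargements or variable metrics are used.
\end{itemize}
The half-space projection argument is due to Solodov and Svaiter \cite{SS99,SS01}, and the reasoning with Fej\'er monotone sequences is classical (see \cite{BB96}). We write out in full the parts that we use.

\section{Preliminaries}

We first recall the model of \cite{RW17}. Let $\Xi$ be a finite set of scenarios $\xi=(\xi_1,\dots,\xi_N)$ with probabilities $p(\xi)>0$. Let $\cL_n$ be the finite-dimensional space of functions $x:\Xi\to\R^n=\R^{n_1}\times\dots\times\R^{n_N}$, with inner product
\[
\langle x,w\rangle=\sum_{\xi\in\Xi}p(\xi)\langle x(\xi),w(\xi)\rangle .
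\]
The \textit{nonanticipativity} subspace $\cN$ consists of the functions whose $j$th block depends only on $\xi_1,\dots,\xi_{j-1}$, for each $j$. Put $\cM=\cN^\perp$, and denote by $P$ and $Q$ the orthogonal projections onto $\cN$ and $\cM$.

For each scenario, let $C(\xi)\subset\R^n$ be nonempty, closed and convex, and let $F(\cdot,\xi):\R^n\to\R^n$ be continuous and monotone. Set
\[
\cC=\{x\in\cL_n\mid x(\xi)\in C(\xi)\ \forall\xi\},\qquad \cF(x)(\xi)=F(x(\xi),\xi),\qquad G=\cF+N_{\cC}.
\]
Thus $g\in G(y)$ means that
\begin{equation}\label{G}
y\in\cC\quad\text{and}\quad\langle g-\cF(y),c-y\rangle\le0\quad\text{for all }c\in\cC,
\end{equation}
or equivalently that $g(\xi)\in F(y(\xi),\xi)+N_{C(\xi)}(y(\xi))$ for every $\xi$. Adding two instances of \eqref{G} shows that $G$ is monotone, and taking limits in \eqref{G} shows that its graph is closed.

The \textit{SVI in extensive form} asks for
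\begin{equation}\label{SVI}
(x,w)\in\cN\times\cM\quad\text{with}\quad -w\in G(x).
\end{equation}
For such a pair, $x$ solves the \textit{basic SVI} $-\cF(x)\in N_{\cC\cap\cN}(x)$, because $w$ drops out of \eqref{G} when $c\in\cC\cap\cN$.

Fix $r>0$. We identify $(x,w)\in\cN\times\cM$ with $z=x-r^{-1}w\in\cL_n$, so that $x=Pz$ and $w=-rQz$. The norm $\|\cdot\|_{M_r}$ of \cite{BLP23} is then given by
\begin{equation}\label{norm}
\|(x,w)\|_{M_r}^2=\|x\|^2+r^{-2}\|w\|^2=\|z\|^2 .
\end{equation}
The partial inverse $T$ of $G$ \cite{S83} and its rescaling $S$ \cite{RS19} are defined by
\[
v\in T(z)\iff Pv+Qz\in G(Pz+Qv),\qquad S=ATA,\qquad A=P+rQ .
\]
Since $A^{-1}(ru)=rPu+Qu$ and $Az=Pz+rQz$, we have
\begin{equation}\label{S}
ru\in S(z)\iff r(Pu+Qz)\in G(Pz+Qu).
\end{equation}
Taking $u=0$ shows that the zeros of $S$ are the solutions of \eqref{SVI}, under our identification. By \eqref{S}, the graph of $S$ is closed. Moreover, $S$ is monotone: apply the identity $\langle Pu+Qz,Pz+Qu\rangle=\langle u,z\rangle$ to the difference of two pairs $(z,u)$ satisfying \eqref{S}.

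Finally, fix $\bar\sigma,\theta\in(0,1)$. The HIPPM for $S$, with regularization parameter $c_k=r^{-1}$ and enlargement parameter $\varepsilon_k=0$, is the following iteration (see \cite{SS01} and the proof of \cite[Theorem 3]{BLP23}). Given $z_k$ and $\sigma_k\in[0,\bar\sigma)$, find $\hat z^k,\hat v^k$ with
\begin{equation}\label{H1}
\hat v^k\in S(\hat z^k),\qquad
\|r^{-1}\hat v^k+\hat z^k-z_k\|^2\le\sigma_k^2\big(\|r^{-1}\hat v^k\|^2+\|\hat z^k-z_k\|^2\big).
\end{equation}
Stop if $\hat z^k=z_k$. Otherwise take $\tau_k\in[1-\theta,1+\theta]$ and put
\begin{equation}\label{H2}
z_{k+1}=z_k-\tau_k\frac{\langle\hat v^k,z_k-\hat z^k\rangle}{\|\hat v^k\|^2}\,\hat v^k .
\end{equation}

\section{Inexact Progressive Hedging in residual variables}

Algorithm \ref{IPHA} is the method of \cite{BLP23}. We have only given the names $u_k$ and $d_k$ to two expressions that occur in it.

\begin{algorithm}[H]
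\caption{The IPHA of \cite{BLP23}}\label{IPHA}
\begin{enumerate}
\item \textit{Initialization.} Take $x_0\in\cN$ and $w_0\in\cM$.
\item \textit{Inexact proximal step.} Take $\sigma_k\in[0,\bar\sigma)$ and find $\hat x^k,\hat w^k\in\cL_n$ with
\begin{equation}\label{I1}
r(x_k-\hat x^k)-w_k\in G(\hat w^k),\qquad
\|\hat w^k-\hat x^k\|^2\le\sigma_k^2\big(\|u_k\|^2+\|d_k\|^2\big),
\end{equation}
where
\begin{equation}\label{res}
u_k=x_k-P\hat x^k+Q\hat w^k,\qquad d_k=x_k-P\hat w^k+Q\hat x^k .
\end{equation}
\item \textit{Update.} Stop if $d_k=0$. Otherwise take $\tau_k\in[1-\theta,1+\theta]$, put $\alpha_k=\langle u_k,d_k\rangle/\|u_k\|^2$ and
\begin{equation}\label{I2}
x_{k+1}=x_k-\tau_k\alpha_k(x_k-P\hat x^k),\qquad w_{k+1}=w_k+\tau_k\alpha_k\,rQ\hat w^k,
\end{equation}
and repeat Step 2 with $k+1$ in place of $k$.
\end{enumerate}
\end{algorithm}

The updates keep $(x_k,w_k)$ in $\cN\times\cM$. Reading off the components of \eqref{res} in $\cN$ and $\cM$, we see that this change of variables is its own inverse:
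\begin{equation}\label{inv}
\hat x^k=x_k-Pu_k+Qd_k,\qquad \hat w^k=x_k-Pd_k+Qu_k .
\end{equation}
In particular $\hat w^k-\hat x^k=u_k-d_k$. Expanding the square in \eqref{I1} therefore gives
\begin{equation}\label{angle}
\langle u_k,d_k\rangle\ge\kappa\rho_k^2,\qquad\text{where}\quad
\kappa=\frac{1-\bar\sigma^2}{2},\quad \rho_k=\sqrt{\|u_k\|^2+\|d_k\|^2}.
\end{equation}
Hence $u_k$ and $d_k$ can only vanish together. If the algorithm stops, then $\hat x^k=\hat w^k=x_k$ by \eqref{inv}, and \eqref{I1} says that $(x_k,w_k)$ solves \eqref{SVI}. If it does not stop, then $\alpha_k$ is well defined and $\alpha_k\ge\kappa$.

The residuals also give a quick proof of \cite[Proposition 2]{BLP23}, which recovers the update of the exact PHA. We state it with a closed interval, as the case $\sigma_k=0$ requires. It is not used in what follows.

\begin{proposition}
If $d_k\ne0$ and $\|\hat w^k-\hat x^k\|\le\sigma_k\|d_k\|$, then $1/\alpha_k\in[1-\sigma_k,1+\sigma_k]$. If also $\sigma_k\le\theta$, one may thus take $\tau_k=1/\alpha_k$, which gives $x_{k+1}=P\hat x^k$ and $w_{k+1}=w_k+rQ\hat w^k$.
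\end{proposition}

\begin{proof}
The vector $h=d_k-\alpha_ku_k$ is orthogonal to $u_k$, so the hypothesis reads
\[
\|h\|^2+(1-\alpha_k)^2\|u_k\|^2\le\sigma_k^2\big(\|h\|^2+\alpha_k^2\|u_k\|^2\big).
\]
As $\sigma_k<1$, it follows that $|1-\alpha_k|\le\sigma_k\alpha_k$. Divide by $\alpha_k$.
\end{proof}

We now prove the main theorem.

\begin{theorem}[{\cite[Theorem 3]{BLP23}}]\label{main}
The IPHA is equivalent to the HIPPM for $S=ATA$ with $\varepsilon_k=0$ and $c_k=r^{-1}$. More precisely, let $z_k=x_k-r^{-1}w_k$, and use the same $\sigma_k,\tau_k$ in both methods. Then
\[
\hat z^k=z_k-d_k,\qquad \hat v^k=ru_k
\]
defines a bijection from the pairs $(\hat x^k,\hat w^k)$ satisfying \eqref{I1} onto the pairs $(\hat z^k,\hat v^k)$ satisfying \eqref{H1}. For corresponding pairs, either both methods stop, or both continue and $z_{k+1}=x_{k+1}-r^{-1}w_{k+1}$.
\end{theorem}

\begin{proof}
By \eqref{inv}, the map $(\hat x^k,\hat w^k)\mapsto(\hat z^k,\hat v^k)$ is a bijection of $\cL_n\times\cL_n$. Since $P\hat z^k=x_k-Pd_k$ and $rQ\hat z^k=-w_k-rQd_k$, the formulas \eqref{inv} can be written as
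\[
r(Pu_k+Q\hat z^k)=r(x_k-\hat x^k)-w_k,\qquad P\hat z^k+Qu_k=\hat w^k .
\]
So, by \eqref{S}, the inclusions in \eqref{H1} and \eqref{I1} are equivalent. In both methods the tolerance is $\|u_k-d_k\|^2\le\sigma_k^2\rho_k^2$ and the stopping test is $d_k=0$. Finally, the point $z_{k+1}$ from \eqref{H2} and the point $x_{k+1}-r^{-1}w_{k+1}$ from \eqref{I2} both equal $z_k-\tau_k\alpha_ku_k$.
\end{proof}

From now on, suppose that the algorithm never stops. The convergence results use only \eqref{angle} and the relations
\begin{equation}\label{core}
ru_k\in S(z_k-d_k),\qquad z_{k+1}=z_k-\tau_k\alpha_ku_k,\qquad \alpha_k\|u_k\|^2=\langle u_k,d_k\rangle .
\end{equation}

\begin{corollary}[{\cite[Corollary 4]{BLP23}}]\label{conv}
If \eqref{SVI} is solvable, then $(x_k,w_k)$ converges to a solution $(x^*,w^*)$ of \eqref{SVI}. In particular, $x^*$ solves the basic SVI.
\end{corollary}

\begin{proof}
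Let $z$ be any zero of $S$. Monotonicity and \eqref{core} give $\langle u_k,z_k-z\rangle\ge\langle u_k,d_k\rangle$. Put $\gamma=(1-\theta^2)\kappa^2$. Using $\tau_k(2-\tau_k)\ge1-\theta^2$, $\alpha_k\ge\kappa$ and \eqref{angle}, we get
\begin{align}
\|z_k-z\|^2-\|z_{k+1}-z\|^2
&=2\tau_k\alpha_k\langle u_k,z_k-z\rangle-\tau_k^2\alpha_k\langle u_k,d_k\rangle\nonumber\\
&\ge\tau_k(2-\tau_k)\,\alpha_k\langle u_k,d_k\rangle\ \ge\ \gamma\rho_k^2 .\label{fejer}
\end{align}
Thus $\{z_k\}$ is bounded and $\sum_k\rho_k^2<\infty$, so $u_k\to0$ and $d_k\to0$. Let $z^*$ be a cluster point of $\{z_k\}$. The graph of $S$ is closed, so \eqref{core} gives $0\in S(z^*)$. By \eqref{fejer} with $z=z^*$, the sequence $\|z_k-z^*\|$ is nonincreasing. It has a subsequence tending to zero, hence $z_k\to z^*$. Take $x^*=Pz^*$ and $w^*=-rQz^*$.
\end{proof}

The set $S^{-1}(0)$ is closed. The mapping $S^{-1}$ is called \textit{outer Lipschitz continuous} at $0$ if there are $L_1\ge0$ and $L_2>0$ such that
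\begin{equation}\label{lip}
S^{-1}(v)\subset S^{-1}(0)+L_1\|v\|B\qquad\text{whenever }\|v\|\le L_2,
\end{equation}
where $B$ is the closed unit ball. It is \textit{Lipschitz continuous} at $0$ if, in addition, $S^{-1}(0)$ is a singleton. One statement therefore covers both rate results of \cite{BLP23}.

\begin{corollary}[{cf.\ \cite[Corollaries 5 and 6]{BLP23}}]\label{rate}
Suppose that \eqref{SVI} is solvable and that \eqref{lip} holds. Let $(x^*,w^*)$ be the limit of the iterates. Then, for all sufficiently large $k$,
\[
\|(x_{k+1},w_{k+1})-(x^*,w^*)\|_{M_r}\le q\,\|(x_k,w_k)-(x^*,w^*)\|_{M_r},
\]
where
\[
q=\left(1-\frac{(1-\theta^2)(1-\bar\sigma^2)^2}{16\,(1+r^2L_1^2)}\right)^{1/2}<1 .
\]
\end{corollary}

\begin{proof}
For large $k$ we have $\|ru_k\|\le L_2$. Fix such a $k$. By \eqref{core} and \eqref{lip}, some zero $z$ of $S$ satisfies
\[
\|z_k-z\|\le\|d_k\|+rL_1\|u_k\|\le\sqrt{1+r^2L_1^2}\;\rho_k .
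\]
By \eqref{fejer}, the distance from the iterates to $z$ never increases, so $\|z^*-z\|\le\|z_k-z\|$. Hence
\[
\|z_k-z^*\|^2\le4\|z_k-z\|^2\le4(1+r^2L_1^2)\,\rho_k^2 .
\]
Inserting this lower bound for $\rho_k^2$ into \eqref{fejer}, written for the zero $z^*$, gives $\|z_{k+1}-z^*\|^2\le q^2\|z_k-z^*\|^2$. By \eqref{norm}, this is the claim.
\end{proof}

The rate is Q-linear for the iterates themselves, even when the solution is not unique. It holds for every $r>0$ and all admissible $\sigma_k$ and $\tau_k$. The proof uses \eqref{lip} only at the points $z_k-d_k$, which tend to $z^*$, so it is enough to assume that bound near $z^*$. For sharper rates for the PPM itself when solutions are not unique, see \cite{R21}.

\section{Implementation issues and examples}

The remarks in this section concern the scope of the hypotheses. None of them is used in the proofs above.

Step 2 can always be carried out. A variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has a solution \cite[Theorem 2.3.3]{FP03}. Apply this to $y\mapsto\cF(y)+w_k+r(y-x_k)$ on $\cC$, and take both $\hat x^k$ and $\hat w^k$ equal to the solution. Then \eqref{I1} holds for every $\sigma_k$. Approximate solvers and numerical tests can be found in \cite{BLP23}.

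\subsection{Affine problems}

If every $F(\cdot,\xi)$ is affine and every $C(\xi)$ is polyhedral, the graph of $G$ is a finite union of convex polyhedra. By \eqref{S}, so is the graph of $S^{-1}$. Robinson \cite{Rob81} proved that a mapping with such a graph is outer Lipschitz continuous at every point of its domain. As observed in \cite{BLP23}, the linear rate therefore holds for every solvable monotone problem of this kind.

\subsection{A problem without a linear rate}

Take one stage and one scenario, with $C=\R$ and $F(x)=x^3$, so that $S=F$. Exact steps with $\tau_k=1$ give $x_k=x_{k+1}+r^{-1}x_{k+1}^3$. If $x_0\ne0$, then $x_k\to0$ and $x_{k+1}/x_k\to1$. Thus \eqref{lip} cannot be omitted from Corollary \ref{rate}. The example also shows that the condition $L_2\ge0$ printed in \cite{BLP23} must be read as $L_2>0$, since \eqref{lip} holds trivially when $L_2=0$.

\section{Conclusions and future work}

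In the residual variables, the IPHA and the HIPPM differ only in how one inclusion is written. The tolerance condition gives the inner product bound \eqref{angle}, and the resulting estimate \eqref{fejer} yields both convergence and an explicit linear rate. This proves the equivalence theorem of \cite{BLP23} and its three corollaries under the original hypotheses.

We have treated only a constant parameter $r$. It would be useful to know whether the same choice of variables also shortens the analysis of the variable and nonsymmetric metrics in \cite{BLP26}.

\end{document}
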